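# Backpropagating with Oscillating Direct Feedback: Exact Single-Sample Gradients in the Small-Step Limit and Their Sharp Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct feedback propagation (DFP) updates its feedback matrices without consulting the forward pass, and with infinitely fast feedback it reproduces backpropagation (BP) in linear networks. We ask how far such feedback can go in nonlinear networks. One sample is presented for $T$ consecutive steps while the feedback follows a schedule that ignores both the sample and the weights. In a ReLU network with $N$ hidden units, $q$ outputs and squared loss, a sign-alternating schedule with $T=2Nq$ makes the net update of every hidden layer parallel to its BP gradient as the step size vanishes. Two steps with random signs do so in expectation.

We then determine the cost exactly, for input-normalized updates, a fixed readout, and vanishing steps and errors. When hidden widths are at least $q$, no deterministic schedule guarantees a positive cosine with BP if $T\le Nq$. For $Nq<T\le 2Nq$ the best guarantee is at most $\sin(\pi Nq/T)$, with equality when $q$ divides $T$. For randomized schedules we find the minimax mean-square error in closed form for every $T$. Finally, on an explicit network with one squared-ReLU layer, every feedback rule that depends only on weights and output errors, and does so continuously, needs $\Omega(Nq)$ steps. This class includes DFP.

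## 1 Introduction

Direct feedback alignment (DFA) sends the output error to each hidden layer through a separate matrix, so that all layers can update at once (Nøkland, 2016). DFP learns these matrices from the forward weights alone (Anonymous, 2026). Its main theorem shows that sufficiently fast feedback tracks the product of transposed weights, which is the BP map of a linear network.

In a nonlinear network the BP map changes from sample to sample. The authors of DFP leave this gap open, and suggest that narrowing it may cost the independence of the feedback from the forward pass. The concern is natural, since a matrix chosen without seeing the sample cannot equal a Jacobian that depends on it.

We show that the independence can be kept, provided the feedback oscillates. Suppose one step with feedback $\Psi$ is followed by a step with $-\Psi$ on the same sample. The two nearly cancel, but the first step has changed the error that the second one uses. Summed over a basis of feedback matrices, the leftover is the BP gradient. This turns the question into one about the number of steps. Our contributions are:

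- We recover the nonlinear single-sample gradient, in the small-step limit, with feedback that uses neither activities nor weights (Theorem 1).
- For such feedback and small errors, we find the optimal worst-case cosine and the optimal mean-square error as functions of the number of steps. Exactness requires precisely $2Nq$ steps (Theorems 2 and 4).
- We show that order $Nq$ steps remain necessary, on one explicit network, for feedback learned continuously from weights and errors (Theorem 5).

## 2 Background and Related Works

### 2.1 Backpropagation

Write $\bar x=(x,1)$, so that weight matrices include biases. The network computes $\hat x_\ell=\Theta_{\ell-1}\bar x_{\ell-1}$ and $x_\ell=\phi_\ell(\hat x_\ell)$ for $1\le\ell<L$, and outputs $x_L=\Theta_{L-1}\bar x_{L-1}\in\mathbb R^q$. It has $N$ hidden units in total, and we put
$$m=Nq .$$
The error is $\delta=x_L-y$ and the loss is $\mathcal L=\frac12\|\delta\|^2$. The readout $\Theta_{L-1}$ needs no feedback, and we hold it fixed while a sample is presented. The other weights are denoted by $\theta$.

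Let $D$ be the $N\times N$ diagonal matrix with entry $1$ where $\phi'\ne0$ and $0$ elsewhere. Weights and an input form a *regular point* if, nearby, the activations are smooth and $D$ is constant. For ReLU this means that no pre-activation is zero.

For $v=(v_1,\dots,v_{L-1})\in\mathbb R^N$, let $\iota v$ be the change of $\theta$ whose blocks are $v_\ell\,\bar x_{\ell-1}^\top/\|\bar x_{\ell-1}\|$. The map $\iota$ is an isometry. With $J=(\partial x_L/\partial\theta)\,\iota\in\mathbb R^{q\times N}$, the chain rule gives
$$\nabla_\theta\mathcal L=\iota J^\top\delta,\qquad JD=J. \tag{1}$$

### 2.2 Direct Feedback

Stack the feedback matrices of all layers into $\Psi\in\mathbb R^{N\times q}$, absorbing the learning rate. One step consists of a forward pass followed by
$$\theta\leftarrow\theta-\iota D\Psi\delta . \tag{2}$$
For ReLU this is the forward rule of DFA and DFP, with each layer's learning rate divided by the norm of its input. For tanh or leaky ReLU we have $D=I$, so the local derivative is dropped.

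### 2.3 Related Work

Feedback matrices have been learned from activities (Webster et al., 2021), from injected noise (Lansdell et al., 2020), and from forward-mode derivatives (Caillon et al., 2026). Lin et al. (2026) make the feedback a nonlinear function of the representation, and Ikemoto (2026) reconstructs backward maps from forward fluctuations. In all these methods the feedback sees the forward pass.

Extracting gradients from forward perturbations is an old idea (Dembo & Kailath, 1990; Werfel et al., 2005; Baydin et al., 2022). Theorem 1 shows that rule (2) already performs such an estimate, with no stored baseline or separate probing circuit. The mechanism is second-order averaging, as in extremum seeking (Dürr et al., 2013).

The closest mathematical work is that of Feiling et al. (2022). They design zero-sum exploration sequences with a prescribed second-order matrix, using interlacing for skew-symmetric matrices. We use the same tools to solve two extremal problems for sequences that are too short to be exact. The worst-case cosine of a matrix is the quantity studied by Gustafson (1968).

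Halikias et al. (2026) prove query lower bounds for linear algebra without the transpose. Since $N$ forward products determine $J$, query counting cannot give a bound above $N$ here. Our bounds have order $Nq$, and to our knowledge they are the first on the length of a feedback schedule.

## 3 Methodology

A *schedule* is a sequence $\Psi^1,\dots,\Psi^T$ used in $T$ consecutive steps (2) on one sample. We write $\Delta$ for the net change of $\theta$. A schedule is *oblivious* if it is chosen independently of the weights and the sample, and *closed* if $\sum_t\Psi^t=0$. Random schedules are assumed bounded.

Index the entries of $\Psi$ by pairs $\alpha=(i,c)$ of a unit and an output. Rule (2) moves along $-\sum_\alpha\Psi_\alpha X_\alpha$, where $X_{ic}(\theta)=\delta_c\,\iota De_i$. Motion along $X_{ic}$ leaves the input of unit $i$ unchanged and changes $\delta_c$ at rate $J_{ci}\delta_c$. Differentiating each field along itself therefore gives
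$$\sum_\alpha dX_\alpha[X_\alpha]=\sum_{i,c}J_{ci}\delta_c\,\iota De_i=\nabla_\theta\mathcal L. \tag{3}$$
A step followed by its negative isolates one term of this sum.

**Theorem 1 (Exact nonlinear gradients).** *Fix a regular point and any target, and let $\eta\to0$.*

*(i) Let $E_1,\dots,E_m$ be the standard basis of $\mathbb R^{N\times q}$. The schedule $\eta(E_1,-E_1,\dots,E_m,-E_m)$ gives $\Delta=-\eta^2\nabla_\theta\mathcal L+O(\eta^3)$.*

*(ii) If $\Xi$ has independent uniform signs, the schedule $\eta(\Xi,-\Xi)$ gives $\mathbb E\Delta=-\eta^2\nabla_\theta\mathcal L+O(\eta^3)$.*

*(iii) If the division by input norms is omitted from (2), both statements hold with $\nabla_{\Theta_\ell}\mathcal L$ multiplied by $\|\bar x_\ell\|^2$.*

By (iii), the unmodified DFA update on a ReLU network reaches cosine one with BP in every hidden layer whose gradient is nonzero.

To compare schedules we use their response to small errors. As $\delta\to0$,
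$$\Delta=-\iota D\,R_\Psi(J)\,\delta+o(\|\delta\|), \tag{4}$$
where $R_\Psi(J)=R_T$ is defined by
$$R_0=0,\qquad R_t=R_{t-1}+\Psi^t(I-JR_{t-1}). \tag{5}$$
BP with learning rate $\gamma$ has response $\gamma J^\top$. Appendix A.1 proves (4) and Theorem 1.

## 4 Results

### 4.1 Worst-Case Gradient Alignment

The alignment guaranteed by a deterministic schedule is
$$a(\Psi)=\inf\ \liminf_{\eta\downarrow0}\ \cos\big(DR_{\eta\Psi}(J)\delta,\ J^\top\delta\big).$$
The infimum runs over all regular points and all $\delta$ with $J^\top\delta\ne0$. A zero update has cosine zero.

**Theorem 2 (Optimal alignment).** *Fix a ReLU architecture whose hidden widths are at least $q$. Every deterministic oblivious schedule of length $T$ satisfies*
$$a(\Psi)\le0\quad\text{if }T\le m,\qquad a(\Psi)\le\sin\frac{\pi m}{T}\quad\text{if }m<T\le2m.$$
*The second bound is attained whenever $q$ divides $T$. Both upper bounds also hold with any fixed $\eta>0$ in place of the limit.*

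Any positive guarantee thus costs more than half as many steps as exactness. With several outputs, the small-step limit is also indispensable.

**Proposition 3.** *In the setting of Theorem 2, let $q\ge2$. For every nonzero deterministic oblivious schedule, of any length, $\inf\cos(DR_\Psi(J)\delta,J^\top\delta)=-1$.*

The bad cases in its proof have gradients close to zero. Both proofs are in Appendix A.3.

### 4.2 Mean-Square Error

Randomized schedules can be useful on average well before $T=m$. For $J\neq0$ and $\gamma>0$, define
$$\mathcal E_\gamma=\frac{\mathbb E\,\|DR_\Psi(J)-\gamma J^\top\|_F^2}{\|\gamma J^\top\|_F^2}.$$
This is the relative mean-square deviation from a BP step when errors are small and isotropic. For $1\le T\le 2m$, put
$$\kappa=p+\sum_{k=p+1}^{T-1-p}\sin^2\frac{\pi k}{T},\qquad p=\max\{\lfloor T/4\rfloor,\ T-1-m\}. \tag{6}$$

**Theorem 4 (Minimax error).** *Fix any ReLU architecture and $1\le T\le2m$.*

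*(i) For every random oblivious schedule of length $T$, of any magnitude, and every $\gamma>0$, the supremum of $\mathcal E_\gamma$ over regular points is at least $1-\kappa/m$.*

*(ii) Some random oblivious schedule, scaled by $\eta$, has $\lim_{\eta\to0}\mathcal E_{\eta^2}\le1-\kappa/m$ at every regular point with $J\ne0$.*

*Moreover, $\kappa=m$ if and only if $T=2m$.*

For $1\ll T\le m$ we have $\kappa\sim(\frac12+\frac1{2\pi})T$. Sign-flipped pairs achieve only $T/2$, so they lose a factor $1+1/\pi$. The optimal schedule is a bank of sinusoids. Each of the $p$ lowest frequencies drives one feedback entry, and each higher frequency below $T/2$ drives two entries a quarter period apart. The proof is in Appendix A.4.

### 4.3 Learned Feedback

DFP is not oblivious, because it reads the weights. Call a feedback rule *continuous and activity-free* if each $\Psi^t$ is a continuous function of the weights and output errors seen so far in the presentation. These functions may be tailored to the network and the data distribution. DFP is such a rule, for any learning rate and any number of feedback updates per step.

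As $\delta\to0$, such a rule tends to a schedule that does not depend on the input, and (4) holds for that schedule. Let $\mathcal E^{(1)}_\gamma$ be $\mathcal E_\gamma$ with both norms restricted to the first hidden layer.

**Theorem 5 (Knowing the weights does not remove the cost).** *For all $n,q\ge1$ there is a network with $N=4(n+q)$ hidden units, in two ReLU layers and one squared-ReLU layer, with the following property. For every continuous activity-free rule with $T$ steps and every $\gamma>0$,*
$$\sup_{x_0}\mathcal E^{(1)}_\gamma\ \ge\ \frac{nq-T+1}{(n+1)q},$$
*where the supremum runs over regular inputs with nonzero first-layer Jacobian.*

For $n\ge q$, an error of at most $1/4$ therefore requires $T>Nq/16$. Theorem 1 applies to this network, so the order is tight. The proof is in Appendix A.5.

## 5 Discussion and Future Work

These results mark a limit of direct feedback and do not give a faster training method. Independence from the forward pass is compatible with exact gradients, but the feedback must change about $Nq$ times per gradient step.

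The single-sample assumption cannot simply be dropped. Take the batch $(a,b)\in\{\pm1\}^2$, the network $x_1=\mathrm{ReLU}(a+2)$, $x_2=\mathrm{ReLU}(x_1-2)$, $x_3=x_2$, and targets with $\delta=ab$. The summed first-layer update is proportional to $\sum ab\,(a,b,1)=0$. The other updates vanish because their activities do not depend on $b$. No feedback shared by the batch ever moves the weights, yet the BP gradient for the weight leaving $b$ equals $2$.

Continuity is likewise needed in Theorem 5. An arbitrarily small nonzero update of $\Theta_0$ reveals $x_0$, so a discontinuous rule could read off the input and run BP itself.

We do not determine the optimal constant for learned feedback, or its cost on typical trained networks. The trade-offs for errors that are bounded away from zero also remain open.

## 6 Conclusion

On a single sample and in the small-step limit, direct feedback can reproduce BP in nonlinear networks without consulting activities or weights. For oblivious schedules and small errors, this takes exactly $2Nq$ steps, and shorter schedules obey exact trade-offs. In the worst case, learning the feedback continuously from weights and errors saves at most a constant factor.

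## AI Use Statement

This paper, including its proofs, was written by an AI system. No experiments or machine verification were carried out.

## A Appendix

### A.1 Expansion of the Net Update

Let $\psi^t\in\mathbb R^m$ list the entries of $\Psi^t$, and define
$$B=-\sum_{s<t}\psi^t(\psi^s)^\top,\qquad \mathcal B(J)=-\sum_{s<t}\Psi^tJ\Psi^s .$$
These determine each other through
$$\mathcal B(J)_{ic'}=\sum_{c,j}B_{(i,c),(j,c')}J_{cj}. \tag{7}$$
In particular, $B=I$ corresponds to $\mathcal B(J)=J^\top$. When closed schedules are concatenated, their matrices $B$ add.

**Proof of Theorem 1.** The fields $X_\alpha$ are smooth near a regular point. Under the schedule $\eta\Psi$, the displacement before step $t$ is $-\eta\sum_{s<t}\sum_\beta\psi^s_\beta X_\beta+O(\eta^2)$. Expanding each step about the initial weights and summing gives, for a closed schedule,
$$\Delta=-\eta^2\sum_{\alpha,\beta}B_{\alpha\beta}\,dX_\alpha[X_\beta]+O(\eta^3).$$
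A pair $(\psi,-\psi)$ has $B=\psi\psi^\top$. Hence $B=I$ in (i) and $\mathbb EB=I$ in (ii), and (3) proves both. In (iii), each $X_{ic}$ is multiplied by the input norm of unit $i$. That norm is constant along $X_{ic}$, so the corresponding term of (3) is multiplied by its square. ∎

**Proof of (4).** Suppose the displacement after $t-1$ steps is $-\iota DR_{t-1}\delta+o(\|\delta\|)$. By (1), the current error is $(I-JR_{t-1})\delta+o(\|\delta\|)$. The matrix $D$ is unchanged, while $\iota$ and any continuous feedback have changed by $o(1)$. Rule (2) then gives (5). ∎

Induction on (5) also shows, for any schedule, that
$$R_\Psi(J)=\sum_t\Psi^t+\mathcal B(J)+O(\|J\|^2)\quad(J\to0),\qquad R_{\eta\Psi}(J)=\eta R_\Psi(\eta J). \tag{8}$$

### A.2 Attainable Schedules and Jacobians

**Lemma 6.** *The matrices $B$ of closed schedules of length $T$ are exactly*
$$B=W(I+\Omega)W^\top,\qquad W\in\mathbb R^{m\times(T-1)},$$
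*where $\Omega$ is a fixed real skew-symmetric matrix with eigenvalues $\mathrm i\cot(\pi k/T)$, $1\le k<T$.*

*Proof.* Write $B=VAV^\top$, where $V$ has columns $\psi^t$, and $A_{ts}$ is $-1$ for $s<t$ and $0$ otherwise. Closure says that the rows of $V$ are orthogonal to the constant vector. For $\omega=e^{2\pi\mathrm ik/T}$ with $1\le k<T$,
$$-\sum_{s=1}^{t-1}\omega^s=\frac{\omega^t}{1-\omega}+\text{const},\qquad \frac1{1-\omega}=\frac{1+\mathrm i\cot(\pi k/T)}2 .$$
The compression of $A$ to zero-sum vectors is therefore diagonal in the Fourier basis, and equals $(I+\Omega)/2$. Let $W$ be $V/\sqrt2$, written in a real orthonormal basis of that subspace. ∎

We use two consequences.

**Construction.** The matrix $\Omega$ splits into one plane for each $1\le k<T/2$, together with a null line if $T$ is even. Choose each row of $W$ inside one of these pieces, so that $B$ is block diagonal. A single unit row in a piece gives the block $[1]$. Two orthogonal rows of squared length $\rho$ in plane $k$ give, up to orientation,
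$$\rho\begin{pmatrix}1&\cot(\pi k/T)\\-\cot(\pi k/T)&1\end{pmatrix}. \tag{9}$$

**Obstruction.** Restrict $B$ to the range of $W$, of dimension $r$. Write $B=H+\Gamma$, with $H=WW^\top\succ0$ and $\Gamma$ skew-symmetric. Since $H^{-1/2}W$ has orthonormal rows,
$$\Omega'=H^{-1/2}\Gamma H^{-1/2}$$
is a compression of $\Omega$ of codimension $b=T-1-r$. Cauchy's interlacing theorem (Horn & Johnson, 2013) gives, for eigenvalues in decreasing order,
$$\lambda_j(\mathrm i\Omega)\ \ge\ \lambda_j(\mathrm i\Omega')\ \ge\ \lambda_{j+b}(\mathrm i\Omega). \tag{10}$$

**Lemma 7.** *In any ReLU architecture, the following Jacobians occur at regular points with $D=I$.*

*(a) If all hidden widths are at least $q$: every matrix in a dense set $\mathcal J\subset\mathbb R^{q\times N}$ that is invariant under multiplication by nonzero scalars.*

*(b) Every multiple of a random matrix $X$ that takes finitely many nonzero values and has centered, uncorrelated entries of unit variance.*

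*Proof.* Fix an input. Given the bias-free parts $A_\ell$ of the weights, choose the biases so that all hidden pre-activations equal one. Then $D=I$, the input norms are fixed, and the blocks of $J$ are $J_\ell=\|\bar x_{\ell-1}\|A_{L-1}\cdots A_\ell$.

For (a), let $\mathcal J$ consist of the matrices whose blocks all have rank $q$, and solve for $A_{L-1},A_{L-2},\dots$ in turn.

For (b), give the $A_\ell$ independent random signs, scaled in the same order to make every variance one. Flipping a row of $A_{L-1}$, a column of $A_\ell$, or all of $A_\ell$ shows that distinct entries are uncorrelated. Scaling $A_{L-1}$ scales $J$. ∎

### A.3 Worst-Case Alignment

**Reduction to second order.** We first prove the upper bounds of Theorem 2. Suppose the limiting cosine is at least $a>0$ for all $J\in\mathcal J$. By (8), a guarantee at a fixed $\eta$ implies this too, since $J$ may be scaled down.

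The schedule must be closed. Otherwise pick $\delta$ with $\sum_t\Psi^t\delta\ne0$, and observe that $J$ and $-J$ give opposite limiting cosines. The schedule is also nonzero, so $\operatorname{tr}B=\|W\|_F^2>0$. By (8) and the density of $\mathcal J$,
$$\langle\mathcal B(J)\delta,J^\top\delta\rangle\ge a\,\|\mathcal B(J)\delta\|\,\|J^\top\delta\|\qquad\text{for all }J,\delta. \tag{11}$$

**Structure of $B$.** Suppose $J^\top\delta=0$ but $v=\mathcal B(J)\delta\ne0$. Replace $J$ by $J-\epsilon\delta v^\top$ with $\epsilon\downarrow0$. The gradient is then a negative multiple of $v$, while the response tends to $v$. This contradicts (11).

Hence, for each $j$, the bilinear map $(u,\delta)\mapsto\mathcal B(ue_j^\top)\delta$ vanishes when $u\perp\delta$. It therefore equals $\langle u,\delta\rangle$ times a fixed vector. So $\mathcal B(J)=KJ^\top$ and $B=K\otimes I_q$ for some nonzero $K\in\mathbb R^{N\times N}$, and (11) becomes
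$$\langle Kv,v\rangle\ge a\|Kv\|\|v\|\qquad\text{for all }v. \tag{12}$$
If $Kv=0$ for some $v\ne0$, choose $w$ with $Kw\ne0$. Then (12) fails at $v+\epsilon w$ for small $\epsilon$ of a suitable sign. Thus $K$ is invertible, and $m=\operatorname{rank}B\le T-1$. This proves the first bound.

**The angle.** Let $m<T<2m$, the case $T=2m$ being trivial. Write $K=K_s+K_a$ for the symmetric and skew parts. By (10) with $b=T-1-m$,
$$\tau:=\|K_s^{-1/2}K_aK_s^{-1/2}\|=\|\Omega'\|\ge\cot\frac{\pi(T-m)}T>0 .$$
Apply $K_s^{-1/2}$ to a top pair of left and right singular vectors of this skew matrix. On the resulting plane, the two bilinear forms satisfy $\det K_a=\tau^2\det K_s$, a relation that holds in every basis.

Take an orthonormal basis $u,v$ of the plane that diagonalizes the form $K_s$, with values $h_1\le h_2$. Then
$$|\langle Ku,v\rangle|=\tau\sqrt{h_1h_2}\ge\tau\langle Ku,u\rangle.$$
By (12), $a\le(1+\tau^2)^{-1/2}\le\sin(\pi m/T)$.

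**Attainment.** Let $T'=T/q$ and $b=T'-1-N$, so that $0\le b\le T'/2-1$. Use the construction of Appendix A.2 for one output and length $T'$. Take one unit row in each plane $k\le b$ and in the null line, if there is one. Take two rows with $\rho=\sin(\pi k/T')$ in every other plane. This uses $T'-1-b=N$ rows.

Each block (9) is now a rotation with cosine $\sin(\pi k/T')$. The resulting matrix $K$ is therefore orthogonal, and satisfies (12) with $a=\sin(\pi(b+1)/T')=\sin(\pi m/T)$.

Running this schedule on each column of $\Psi$ in turn gives $B=K\otimes I_q$. The limiting update direction is $DKg$, where $g=J^\top\delta$. Since $Dg=g$, applying $D$ preserves the inner product with $g$ and cannot increase the norm. This completes the proof of Theorem 2. ∎

**Proof of Proposition 3.** It suffices to find $J,\delta$ with $J^\top\delta=0$ and $v=R_\Psi(J)\delta\ne0$. At $J-\epsilon\delta v^\top$ the cosine then tends to $-1$, and $\mathcal J$ is dense.

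Suppose there is no such pair. Fix two output coordinates and $w\in\mathbb R^N$. For $u=(u_1,u_2)$ supported on these coordinates, let $u^\perp=(-u_2,u_1)$. Then $R_\Psi(uw^\top)u^\perp=0$. This identity is polynomial in $u$, so it also holds for $u=z(1,\mathrm i)$ with $z\in\mathbb C$. There $u^\perp=-\mathrm iu$, so $R_\Psi(uw^\top)u=0$. On the other hand, (5) gives
$$1-w^\top R_\Psi(uw^\top)u=\prod_t\big(1-w^\top\Psi^tu\big).$$
The product equals one for every $z$, so each factor is constant in $z$. As $w$ is arbitrary and $\Psi^t$ is real, the two chosen columns of every $\Psi^t$ vanish. The columns were arbitrary, so the schedule is zero. ∎

### A.4 Mean-Square Error

**Lemma 8.** *For $1\le T\le2m$, the minimum of $\|B-I_m\|_F^2$ over closed schedules of length $T$ is $m-\kappa$.*

*Proof.* We show that $\Phi=2\operatorname{tr}B-\|B\|_F^2$ has maximum $\kappa$. Note that $p\le(T-1)/2$.

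*Attainment.* Take one unit row in each plane $k\le p$ and in the null line, if there is one. Each contributes $1$ to $\Phi$. In every other plane take (9) with $\rho=\sin^2(\pi k/T)$, which contributes $2\sin^2(\pi k/T)$. This uses $T-1-p\le m$ rows, and we set the rest to zero. The total is $\kappa$.

*Stationarity.* Since $\Phi\le2\operatorname{tr}H-\|H\|_F^2$ with $H=WW^\top$, a maximizing $W$ exists. Restrict to its range, and define $r,b,\Gamma,\Omega'$ as in Appendix A.2. Varying $W$ to $(I+\epsilon E)W$ for arbitrary $E$ gives
$$(I-B)B^\top+(I-B)^\top B=0,\qquad\text{that is,}\qquad -\Gamma^2=H-H^2 .$$
Thus the eigenvalues of $H$ lie in $(0,1]$, and $\Phi=\operatorname{tr}H$. Writing $V_h=\ker(H-hI)$, we get
$$\Phi=\frac r2+\sum_{h>1/2}\Big(h-\frac12\Big)\big(\dim V_h-\dim V_{1-h}\big). \tag{13}$$

*Invariant subspaces.* For $\frac12<h<1$, the space $V_h\oplus V_{1-h}$ is the eigenspace of $-\Gamma^2$ for the value $h(1-h)$. So $\Gamma$ maps it bijectively to itself, and $\Gamma^2$ is scalar on it. It follows that $U_h=V_h\cap\Gamma V_h$ is $\Gamma$-invariant, with
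$$\dim U_h\ge\dim V_h-\dim V_{1-h}.$$
For $h=1$, take $U_1=V_1$, on which $\Gamma=0$.

On $U_h$ we have $\Omega'=\Gamma/h$, and hence $(I-\Omega'^2)^{-1}=hI$. Let $\mu_1\ge\dots\ge\mu_r$ be the eigenvalues of $(I-\Omega'^2)^{-1}$. Then (13) yields
$$\Phi\le\sum_{j=1}^r\max\{\tfrac12,\mu_j\}.$$

*Interlacing.* Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $(I-\Omega^2)^{-1}$, which are the numbers $\sin^2(\pi k/T)$. By (10), any interval contains at most $b$ more eigenvalues of $\mathrm i\Omega'$ than of $\mathrm i\Omega$. Applying this to intervals centered at zero gives $\mu_{j+b}\le\nu_j$. Also $\mu_j\le1$. If $r\ge b$, we conclude that
$$\Phi\le G(b):=b+\sum_{k=b+1}^{T-1-b}\max\Big\{\frac12,\sin^2\frac{\pi k}T\Big\}.$$
On integers $0\le b\le(T-1)/2$, the function $G$ is nonincreasing, and it is constant for $b\le\lfloor T/4\rfloor$. Since $r\le m$ forces $b\ge T-1-m$, we obtain $\Phi\le G(p)=\kappa$. If instead $r<b$, then $\Phi\le r<(T-1)/2\le G(p)$. ∎

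**Proof of Theorem 4.** If a random matrix $X$ has centered, uncorrelated entries of variance $\sigma^2$, then (7) gives
$$\mathbb E\|\mathcal B(X)-X^\top\|_F^2=\sigma^2\|B-I\|_F^2,\qquad \mathbb E\|X\|_F^2=\sigma^2m. \tag{14}$$

(i) Take $J=\lambda X$ from Lemma 7(b), and let $\lambda\to0$. If the schedule fails to be closed with positive probability, then $\mathcal E_\gamma\to\infty$ by (8). Otherwise
$$\mathcal E_\gamma\to\mathbb E_\Psi\|\mathcal B(X)/\gamma-X^\top\|_F^2\big/\|X\|_F^2.$$
The matrix $B/\gamma$ belongs to the closed schedule $\Psi/\sqrt\gamma$. By (14) and Lemma 8, the numerator has mean at least $m-\kappa$ over $X$, while the denominator has mean $m$. So some value of $X$ has ratio at least $1-\kappa/m$.

(ii) Take an optimal schedule from Lemma 8. Replace each $\Psi^t$ by $P\Psi^tQ$, where $P$ and $Q$ are independent uniform signed permutations. By (8), the limiting deviation from $J^\top$ is
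$$DP\big[\mathcal B(QJP)-(QJP)^\top\big]Q.$$
The entries of $QJP$ are centered and uncorrelated, with variance $\|J\|_F^2/m$. Since $D$ is a projection, (14) gives the claim.

Finally, (6) gives $\kappa\le T-1-p\le m$. Equality throughout requires every term of the sum to equal one, so the sum has at most one term. Then $T-1-2p\le1$ and $T-1-p=m$, which force $T\ge2m$. At $T=2m$, Theorem 1(i) provides $B=I$. ∎

### A.5 Learned Feedback

**The network.** The input is $(u,w)\in\mathbb R^n\times\mathbb R^q$. On the cube $[-1,1]^{n+q}$ the layers compute the following.

- The first layer has the $2n+q$ ReLU units $2+u_j$, $2-u_j$ and $2+w_c$, all active. The units $2-u_j$ have no outgoing weights and serve only to equalize the norm of the layer.
- The second layer has the $2n+q$ units $\mathrm{ReLU}(\pm u_j)$ and $\mathrm{ReLU}(2+w_c)$.
- The third layer has the $2q$ units $\mathrm{ReLU}(\pm z_c)^2$, where $z_c=w_c+\|u\|_1-n$.

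Output $c$ is $z_c^2/2$. Draw $u\in\{\pm1\}^n$ and $\sigma\in\{\pm1\}^q$ uniformly and independently, and put $w=\lambda\sigma$ with $0<\lambda<1$. These points are regular, and $z=\lambda\sigma$.

**The Jacobian.** As $\lambda\to0$, each input norm equals a constant independent of $(u,\sigma)$, up to $O(\lambda)$. The derivative of output $c$ with respect to the pre-activation of unit $2+u_j$ is $\lambda\sigma_cu_j$. For the unit $\mathrm{ReLU}(\pm u_j)$ it is $\lambda\sigma_c(1\pm u_j)/2$. For every other unit it is $\lambda$ times a function of $\sigma$. With $X=\sigma u^\top$, this gives
$$J=\lambda\big(XC+Y(\sigma)\big)+O(\lambda^2)$$
for a fixed $C\in\mathbb R^{n\times N}$.

Let $\Pi$ select the $n$ units $2+u_j$. Then $\Pi J^\top=\lambda\sqrt{n+1}\,X^\top+O(\lambda^2)$. The whole first-layer block of $J$ has squared norm $\lambda^2(n+1)(nq+q)(1+o(1))$.

**Proof of Theorem 5.** Let $\Psi$ be the schedule that the rule produces at zero error. The weights do not move in that case, so $\Psi$ does not depend on $u$, $\sigma$ or $\lambda$. If $\Pi\sum_t\Psi^t\neq0$, then $\mathcal E^{(1)}_\gamma\to\infty$. Otherwise (8) gives
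$$\liminf_{\lambda\to0}\mathcal E^{(1)}_\gamma\ \ge\ \frac{\|\mathcal B'(X)+Y'(\sigma)-X^\top\|_F^2}{(n+1)q},$$
where $Y'$ depends only on $\sigma$, and
$$\mathcal B'(X)=-\frac1{\gamma\sqrt{n+1}}\sum_{t=2}^T(\Pi\Psi^t)\,X\,\Big(C\sum_{s<t}\Psi^s\Big).$$
This sum has $T-1$ terms, so the $nq\times nq$ matrix $B'$ associated with it by (7) has rank at most $T-1$.

Since $\mathbb E[X\mid\sigma]=0$, the term $Y'(\sigma)$ can only increase the mean of the numerator. The entries of $X$ are centered and uncorrelated, with unit variance. By (14), that mean is at least
$$\|B'-I\|_F^2\ \ge\ \dim\ker B'\ \ge\ nq-T+1 .$$
Some pair $(u,\sigma)$ attains at least the mean, which proves the theorem. ∎
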